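\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\snr}{\mathsf{snr}}
\allowdisplaybreaks

\begin{document}
\title{Federated Learning under Power and Bandwidth Limits:\\
Near-Optimal Convergence and the Effective Number of Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast $M$ edge devices with i.i.d.\ data can train a smooth non-convex model when they share $K$ noisy fading subcarriers and each obeys its own power constraint in every round. Zhang, Li and Dedeoglu bounded the convergence of bandlimited coordinate descent in this setting through the bias and mean squared error of the received updates, which need not vanish. We give a clipped variant whose bound contains neither quantity and whose leading term is that of error-free parallel SGD. We then prove a converse, in high dimension, for all protocols, whatever their coding, feedback and local updates. The two bounds show that the network is worth an explicit number of ideally connected devices. They agree up to a logarithmic factor for every bandwidth and every profile of powers and path losses. For identical devices at low SNR, the best speedup grows first like $M$, then like $M^{2/3}$, and then nearly saturates. The middle regime is not visible from the capacity of the channel. There, the number of rounds needed for an $\epsilon$-stationary point scales as $\epsilon^{-10/3}$.
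\end{abstract}

\section{Introduction}
Edge devices cooperate in training because together they draw more samples per unit time than any one of them. To benefit, they must merge what they learn through a wireless channel that carries far fewer symbols per round than the model has parameters. Over-the-air computing is attractive here, since $M$ devices that send the same signal raise the received power by a factor $M^2$. Stochastic gradients, however, are mostly sampling noise, which differs from one device to the next. It is therefore unclear how much of this gain is available for learning.

We work in the setting of Zhang, Li and Dedeoglu \cite{ZLD}: a model of dimension $d$, $K$ subcarriers, i.i.d.\ data, per-round power constraints and an ideal downlink. Their bandlimited coordinate descent (BLCD) algorithm sends a common fraction $\delta=K/d$ of the coordinates in each round. Their main theorem controls the gradient norm over $T$ rounds by two groups of terms. The first is at best of order $G/(\delta\sqrt T)$, where $G^2$ bounds the second moment of the gradients, and it does not improve with $M$. The second contains the bias and mean squared error (MSE) of the communication error, multiplied by negative powers of the learning rate.

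This leaves three questions. 1) Can the bias and MSE terms be removed under the same power constraints? 2) How should devices with unequal powers and path losses be combined? 3) What is the best convergence that any protocol can achieve?

The answers are governed by one sequence $\Gamma_1\ge\dots\ge\Gamma_M$ of effective signal-to-noise ratios (SNRs). Here $\Gamma_n$ is the SNR available to a protocol that aims to be $n$ times faster than a single device. Our contributions are the following.
\begin{itemize}
\item We propose a clipped bandlimited descent (CBD) algorithm. For any $n\le M$, its average squared gradient norm is
\[
O\Big(\frac1{\sqrt{nT}}+\frac{1+1/\Gamma_n}{\delta T}\Big)
\]
(Theorem~\ref{thm:up}). It has no error floor, and it needs neither bounded gradients nor channel inversion.
\item We show that the same $\Gamma_n$ limits every protocol (Theorem~\ref{thm:low}). This determines the minimax number of rounds up to a logarithmic factor, and up to constants in a broad power-limited regime (Corollaries~\ref{cor:mm} and~\ref{cor:sym}).
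\item For channels without fading, we reduce the gap to $O(\log 2M)$ at every SNR (Theorem~\ref{thm:dig}).
\end{itemize}

\section{Related Work}
Over error-free links, error feedback removes the compression ratio from the leading term of the convergence rate \cite{KRSJ,Stich}. Over-the-air schemes with sparsification, fading or precoding are analyzed in \cite{AG,SC,COTAF}, and clipping is combined with compression in \cite{WXS}. Recent schemes reach the rate $O(1/\sqrt T)$ with non-coherent detection \cite{NC}, or with sketching under a peak-power constraint \cite{JLY}. The latter is the upper bound closest to ours. In it the sketching and channel distortions multiply the leading term, whereas in Theorem~\ref{thm:up} with $n=M$ they enter only at order $1/T$.

Converses for over-the-air optimization were proved by Jha, Mayekar and Tyagi \cite{JMT} and by Jha \cite{Jha}. They concern convex problems in which coded gradients are sent to the server, and they rest on channel capacity. For noiseless links with limited communication, a dichotomy between minibatch SGD and single-machine SGD is known \cite{WBSS,Tyurin,Tyurin2}. The closest of these results is due to Tyurin \cite{Tyurin}, who treats non-convex objectives, zero-respecting algorithms and random sparsifiers, up to logarithms. That dichotomy reappears below. What is new is the limit set by power: $\Gamma_n$ is smaller than the coherent SNR by a factor of at least $n^2$, and the resulting bound can exceed the capacity bound by a power of $M$.

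We use several known ideas. Kashin representations \cite{Kashin,LV} were brought to federated learning in \cite{Caldas}. Transmission without channel inversion appears in \cite{SC}, and the bias of clipping is studied in \cite{KHS}. Our gain control follows stochastic trust-region methods \cite{BCMS}, and our capped weights resemble those for mean estimation with unequal privacy levels \cite{CC}. The converse builds on chain functions with hidden directions \cite{CDHS}, on oracles that are only rarely informative \cite{ACDFSW}, and on gating a link of the chain by several earlier links \cite{Tyurin}.

\section{Learning over a Bandlimited Multi-access Channel}
\subsection{Edge Learning and Channel Model}
The devices seek a stationary point of $f(w)=\E_\xi[l(w,\xi)]$, $w\in\R^d$. In each round, every device chooses a point $w$ and observes one stochastic gradient $g(w,\xi)=\nabla l(w,\xi)$. The samples $\xi$ are i.i.d.\ across devices and rounds. Device $m$ then sends real symbols $X_{km}(t)$, and the server receives
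\begin{equation}\label{eq:ch}
y_k(t)=\sum_{m=1}^M h_{km}(t)X_{km}(t)+\nu_k(t),\quad k=1,\dots,K.
\end{equation}
Here $K=\delta d\le d$, and the $\nu_k(t)$ are i.i.d.\ $\mathcal N(0,\sigma^2)$. Every transmission must satisfy
\begin{equation}\label{eq:pow}
\textstyle\sum_{k=1}^K X_{km}(t)^2\le E_m .
\end{equation}
As in \cite{ZLD}, the gains are nonnegative and the downlink is error-free. Let $\mu_m=\E h_{km}(t)$ and $a_m=\mu_m\sqrt{E_m}$. We number the devices so that $a_1\ge\dots\ge a_M>0$.

\begin{definition}
For $1\le n\le M$, the effective SNR at speedup $n$ is
\[
\Gamma_n=\frac{A_n^2}{n^2K\sigma^2},\quad\text{where}\quad
A_n=\sum_{m=1}^M\min\{a_m,a_n\}.
\]
\end{definition}
Note that $A_n$ is nonincreasing and that $na_n\le A_n\le Ma_n$. Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

\subsection{Clipped Bandlimited Descent Algorithm}
Like BLCD, the CBD algorithm sends a common set of $K$ coordinates in each transmission. It holds the model fixed during a frame of $2b$ rounds. The devices average gradients in the first half of the frame and transmit in the second half. The server maintains a scale $\theta$, which sets both the clipping radius and the step length. Algorithm~\ref{alg} gives the steps, with $\clip_R$ denoting projection onto the Euclidean ball of radius $R$.

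\begin{algorithm}[t]
\caption{Clipped Bandlimited Descent}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$, $b$, $L$, $\theta_0\ge\theta_{\min}$. Set $w_0=0$.
\FOR{frames $i=0,1,\dots$}
\STATE Each device $m$ averages $b$ stochastic gradients at $w_i$ to get $\bar g_m$.
\STATE It sets $u_m=\clip_R(\bar g_m)$, where $R=2n\theta_i$.
\STATE It transmits by \eqref{eq:tx}, and the server forms $\hat G$.
\IF{$\|\hat G\|\ge\theta_i$}
\STATE $w_{i+1}=w_i-\frac{\theta_i}{2L}\hat G/\|\hat G\|$, \ $\theta_{i+1}=2\theta_i$.
\ELSE
\STATE $w_{i+1}=w_i$, \ $\theta_{i+1}=\max\{\theta_i/2,\theta_{\min}\}$.
\ENDIF
\STATE The server broadcasts $(w_{i+1},\theta_{i+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Coordinate Transmissions and Power Allocation}
Because \eqref{eq:pow} applies to each round, the energy of $u_m$ should be spread evenly over the coordinates. We use Kashin's theorem \cite{Kashin,LV} in the following form. There is an absolute constant $C_0\ge1$ and, for each $d$, a matrix $W\in\R^{d\times2d}$ with $WW^\top=I_d$, such that every $u\in\R^d$ can be written as
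\[
u=Wx,\qquad \|x\|_\infty\le C_0\|u\|/\sqrt{2d}.
\]
Let $x_m$ be the representation of $u_m$ of this kind with the least Euclidean norm.

One sweep through the $2d$ coordinates takes $P=\lceil2d/K\rceil$ rounds. The devices make $J$ sweeps, so $b=JP$. When subcarrier $k$ carries coordinate $l$, device $m$ sends
\begin{equation}\label{eq:tx}
X_{km}=\frac{\omega_m}{\alpha\mu_m}\,x_{m,l},
\end{equation}
where
\[
\omega_m=\frac{\min\{a_m,a_n\}}{A_n},\qquad
\alpha=\frac{C_0R}{A_n}\sqrt{\frac K{2d}} .
\]
Its energy in one round is at most $\omega_m^2A_n^2/\mu_m^2\le E_m$, so \eqref{eq:pow} always holds. The $n$ strongest devices are scaled to a common received level, and each of the others is scaled to its own budget. The server averages the $J$ received copies of each coordinate into $\bar y\in\R^{2d}$ and sets $\hat G=\alpha W\bar y$.

\section{Impact of Power and Bandwidth on the CBD Algorithm}
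We make the following assumptions, with known parameters $L,\Delta,V>0$.

\begin{assumption}\label{as:f}
The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:g}
For all $w$, $\E g(w,\xi)=\nabla f(w)$ and $\E\|g(w,\xi)-\nabla f(w)\|^2\le V$.
\end{assumption}
\begin{assumption}\label{as:h}
The gain vectors $(h_{km}(t))_{k\le K}$ are independent across devices and i.i.d.\ over rounds. Gains, data and channel noise are independent. For some $1\le\kappa\le\bar\kappa$,
\[
\E h_{km}^2\le\kappa\mu_m^2,\qquad \E\max_k h_{km}^2\le\bar\kappa\mu_m^2 .
\]
\end{assumption}

The second-moment assumption of \cite{ZLD} implies Assumption~\ref{as:g} with $V=G^2$. Without fading, $\kappa=\bar\kappa=1$. For Rayleigh fading we may take $\kappa=4/\pi$ and $\bar\kappa=\kappa(1+\log K)$.

Let $\eta=10^{-6}$. Given $n$ and the number of rounds $T$, set
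\begin{gather*}
J=\Big\lceil\max\Big\{\frac{2C_0^2}{\eta}\Big(\kappa+\frac1{\Gamma_n}\Big),\
\frac1P\sqrt{\frac{VT}{nL\Delta}}\Big\}\Big\rceil,\\
\theta_{\min}^2=\frac V{\eta nb},\qquad \theta_0^2=2L\Delta+\theta_{\min}^2 .
\end{gather*}
We have not tried to optimize constants. Let $w(t)$ be the model in force during round $t$.

\begin{theorem}\label{thm:up}
Under Assumptions~\ref{as:f}--\ref{as:h}, for all $1\le n\le M$ and $T\ge1$, the CBD algorithm satisfies
\begin{multline}\label{eq:up}
\frac1T\sum_{t=1}^T\E\|\nabla f(w(t))\|^2\\
\le C\bigg[\sqrt{\frac{L\Delta V}{nT}}
+\frac{L\Delta}{\delta T}\Big(\kappa+\frac1{\Gamma_n}\Big)\bigg].
\end{multline}
\end{theorem}
\begin{proof}[Proof outline]
The radius $2n\theta$ makes the clipping bias a small multiple of $\theta$. Since $\omega_m\le1/n$, the sampling noise is equally small, and the $J$ sweeps control the fading and channel noise. A potential argument then shows that $\theta$ tracks $\|\nabla f\|$ in mean square. The full proof is in Appendix~A.
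\end{proof}

{\bf Remarks.}
\begin{itemize}
\item With $n=M$, the leading term is that of parallel SGD over perfect links, at any fixed bandwidth and SNR. In comparison with \cite[Theorem~1]{ZLD}, the bias and MSE terms are absent, the factor $1/\delta$ has moved to a term of order $1/T$, and the leading term gains a factor $1/\sqrt M$.
\item Only the mean gains $\mu_m$ are used. The variance of the distributed zero-bias scheme in \cite{ZLD} involves $\E[1/h_{km}^2]$, which is infinite under Rayleigh fading.
\item Increasing $n$ averages more samples, but it requires a larger clipping radius and so lowers $\Gamma_n$. Section~V shows that no protocol avoids this tradeoff.
\end{itemize}

For identical devices, the best choice of $n$ gives the following rate.
\begin{corollary}\label{cor:rate}
Let $a_m=a$ for all $m$, and let $\snr=a^2/(K\sigma^2)$. For a suitable $n$, the left side of \eqref{eq:up} is at most $C$ times
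\begin{multline*}
\sqrt{\frac{L\Delta V}{MT}}
+\Big(\frac{L\Delta}T\Big)^{3/5}\Big(\frac{V^2}{\delta M^2\snr}\Big)^{1/5}\\
+\frac{L\Delta}{\delta T}\Big(\kappa+\frac1{M^2\snr}\Big).
\end{multline*}
\end{corollary}

\section{Limits on Convergence under Arbitrary Coding and Power Allocation}
\subsection{A Converse for All Protocols}
A \emph{protocol} chooses the query and the transmission of each device as measurable functions of a shared random seed, all gains up to the current round, all earlier channel outputs, and the stochastic gradients that this device has seen. It must obey \eqref{eq:pow}. This covers analog and digital coding, feedback, scheduling, coordinate selection and local updates.

Let $T^*(\epsilon)$ be the least number of rounds after which some protocol leaves every device with a model $\hat w$ satisfying $\E\|\nabla f(\hat w)\|^2\le\epsilon^2$, for every problem obeying Assumptions~\ref{as:f} and~\ref{as:g}. Write
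\[
N=\frac{L\Delta}{\epsilon^2},\qquad S=\frac V{\epsilon^2},\qquad
\lambda_n=\Big\lceil\frac{\log 2M}{\log 2n}\Big\rceil .
\]
For reference, SGD on one device needs at most $CN(1+S)$ rounds when $N\ge1$ \cite{GL}. Minibatch SGD on $n$ ideally connected devices needs at most $CN(1+S/n)$.

\begin{theorem}\label{thm:low}
Let Assumption~\ref{as:h} hold, and suppose that
\begin{equation}\label{eq:dim}
N\ge C,\qquad d\ge CN\log\big(MN(1+S)\big).
\end{equation}
Then, for every $1\le n\le M$,
\[
\frac{T^*(\epsilon)}{cN}\ge1+\frac SM+
\min\Big\{\frac Sn,\ \frac1{\delta\log(1+\bar\kappa\lambda_n^2\Gamma_n)}\Big\}.
\]
This remains true if $\hat w$ may be computed from the pooled observations of all devices.
\end{theorem}
\begin{proof}[Proof outline]
We build an objective with about $N$ stages. Passing a stage requires a query correlated with a fresh hidden vector of dimension at least $d/2$. In a window of $cS/n$ rounds, no device learns this vector by itself, and each device learns nothing about it except with probability at most $\lambda_n/n$. Uninformed devices add nothing useful to the received signal, and \eqref{eq:pow} prevents the informed ones from compensating. The $n$ strongest devices cannot help either, because together they hold too few samples. A change of measure makes these statements precise. The full proof is in Appendices~B and~C.
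\end{proof}

The hard problems satisfy $\E\|g\|^2\le V+L\Delta$. Hence, when $G^2\ge2L\Delta$, the converse also holds under the second-moment assumption of \cite{ZLD}, with $V=G^2/2$.

\subsection{The Effective Number of Devices}
Let $D_n=(1+1/\Gamma_n)/\delta$. Define $n^\star$ as the largest $n\le M$ with $nD_n\le S$, and put $n^\star=1$ if there is no such $n$.

\begin{corollary}\label{cor:mm}
Under the hypotheses of Theorem~\ref{thm:low},
\[
cN\Big(1+\frac S{\ell\,n^\star}\Big)\le T^*(\epsilon)\le
C\kappa N\Big(1+\frac S{n^\star}\Big),
\]
where $\ell=(\bar\kappa\lambda_{n^\star}^2)^{1/3}+\log(1+\Gamma_{n^\star})$. The upper bound is attained by CBD, or by SGD without communication.
\end{corollary}

\begin{corollary}\label{cor:sym}
Suppose also that the devices are identical in the sense of Corollary~\ref{cor:rate}. Let $n_0=(\delta SM^2\snr)^{1/3}$. Then
\[
n^\star=\Theta\big(\max\{1,\min\{M,\ n_0,\ \delta S\}\}\big).
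\]
If $M^{\tau}\le n_0\le\min\{M,\delta S\}$ for some $\tau\in(0,1]$, then
\[
T^*(\epsilon)=\Theta\bigg(\frac{L\Delta}{\epsilon^{10/3}}
\Big(\frac{d\,\sigma^2V^2}{M^2a^2}\Big)^{1/3}\bigg),
\]
with constants that depend only on $\tau$ and $\bar\kappa$.
\end{corollary}
The corollaries are proved in Appendix~D.

{\bf Remarks.}
\begin{itemize}
\item Fix $\snr<1$ with $\delta S\,\snr\ge1$, and add devices. Then $n^\star$ grows linearly until $M\approx\delta S\,\snr$. It grows like $M^{2/3}$ until $M\approx\delta S/\sqrt{\snr}$, and it stays of order $\delta S$ afterwards. In the middle regime, additional subcarriers do not change the order of $n^\star$.
\item Capacity does not explain this behavior. Take no fading, $\snr=1/M$ and $\delta S=M$. With coherent transmission, the channel can carry order $d\log M$ bits in the $S/M$ rounds that ideal parallel SGD spends on one step. A count of bits therefore permits the full speedup $M$. By Corollary~\ref{cor:sym}, the best speedup is $\Theta(M^{2/3})$.
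\item Raising the power of the $n-1$ strongest devices leaves $\Gamma_n$ unchanged. A few excellent links cannot replace many moderate ones.
\end{itemize}

\section{Coordinate Packing at High SNR}
The factor $\log(1+\Gamma_{n^\star})$ in $\ell$ arises because CBD puts one coordinate on each subcarrier. Without fading, several quantized coordinates can share a symbol, in the manner of \cite{NG,JMT,Jha}. Let
\[
\psi_n=\min\Big\{1,\frac{\log2M}{\log(1+\Gamma_n)}\Big\},\qquad
D_n'=\frac{\psi_n+1/\Gamma_n}{\delta}.
\]
\begin{theorem}\label{thm:dig}
Suppose that $h_{km}(t)=\mu_m$. With a modified transmission step, Theorem~\ref{thm:up} holds with $(\kappa+1/\Gamma_n)/\delta$ replaced by $1+D_n'$. If $n^\star$ is defined through $D_n'$, then Corollary~\ref{cor:mm} holds with $\kappa=1$ and $\ell=\log2M$.
\end{theorem}
The proof is in Appendix~E. For a fixed number of devices, this determines $T^*(\epsilon)$ up to constants, uniformly in the bandwidth and the powers.

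\section{Conclusions}
We have replaced the bias and MSE terms in the analysis of bandlimited over-the-air learning by an explicit rate, attained by a clipped algorithm under per-round power constraints. A converse for all protocols shows that the effective SNR in this rate is intrinsic to the problem. The bounds match up to constants in the regime of Corollary~\ref{cor:sym} and up to the factor $\ell$ in general. We do not know whether $\ell$ can be removed. Non-identical data distributions, and dimensions below \eqref{eq:dim}, are not covered by this characterization.

\onecolumn
\appendix

\subsection{Proof of Theorem~\ref{thm:up}}
Fix a frame $i$ and condition on the past. Write $\theta=\theta_i$, $u=\clip_R(\nabla f(w_i))$ and $\bar u=\sum_m\omega_mu_m$. Call the frame \emph{accurate} if $\|\hat G-u\|\le\frac14\max\{\theta,\|u\|\}$. Let $q=1/1440$.

\begin{lemma}\label{lem:acc}
Each frame is accurate with conditional probability at least $1-q$.
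\end{lemma}
\begin{proof}
Let $e_m=\bar g_m-\nabla f(w_i)$. Since $\theta\ge\theta_{\min}$, we have $\E\|e_m\|^2\le V/b\le\eta n\theta^2$. Projection is nonexpansive, so $\|u_m-u\|\le\|e_m\|$.

We first bound the clipping bias. If $\|\nabla f(w_i)\|\le R/2$, then $u=\E\bar g_m$ and
\[
\|u_m-\bar g_m\|\le(\|e_m\|-R/2)_+\le\|e_m\|^2/(2R).
\]
Thus $\|\E u_m-u\|\le\eta\theta/4$. Otherwise $\|u\|\ge n\theta$, and $\|\E u_m-u\|^2\le\eta n\theta^2\le\eta\|u\|^2$. The $u_m$ are i.i.d., $\sum_m\omega_m=1$, and $\sum_m\omega_m^2\le\max_m\omega_m\le1/n$. The variance of $\bar u$ is therefore at most $\eta\theta^2$, and
\begin{equation}\label{eq:clip}
\E\|\bar u-u\|^2\le2\eta(\theta^2+\|u\|^2).
\end{equation}

Next we bound the channel error. We have $\alpha\bar y_l=\sum_m\omega_m\bar h_{lm}x_{m,l}+\alpha\bar\nu_l$, where $\bar\nu\sim\mathcal N(0,\sigma^2I_{2d}/J)$. The averaged normalized gains $\bar h_{lm}$ have mean $1$ and variance at most $\kappa/J$. They are independent across $m$ and independent of the $x_m$. Since $WW^\top=I_d$ and $\|x_m\|\le C_0\|u_m\|$,
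\[
\E\|\hat G-\bar u\|^2\le\frac{\kappa C_0^2}J\sum_m\omega_m^2\E\|u_m\|^2+\frac{\alpha^2d\sigma^2}J .
\]
Here $\E\|u_m\|^2\le2\|u\|^2+2\eta n\theta^2$ and $\alpha^2d\sigma^2=2C_0^2\theta^2/\Gamma_n$. The choice of $J$ gives
\begin{equation}\label{eq:air}
\E\|\hat G-\bar u\|^2\le\eta(\theta^2+\|u\|^2).
\end{equation}
By \eqref{eq:clip} and \eqref{eq:air}, $\E\|\hat G-u\|^2\le12\eta\max\{\theta,\|u\|\}^2$. Markov's inequality bounds the failure probability by $192\eta\le q$.
\end{proof}

\begin{lemma}\label{lem:desc}
If each frame is accurate with conditional probability at least $1-q$, then for all $I\ge1$,
\[
\sum_{i<I}\E\|\nabla f(w_i)\|^2\le748L\Delta+68I\theta_{\min}^2 .
\]
\end{lemma}
\begin{proof}
Let $G_i=\|\nabla f(w_i)\|$, and let $\chi_i$ indicate that frame $i$ moves the model. Put
\[
\Sigma_g=\sum_{i<I}\E G_i^2,\qquad \Sigma_\theta=\sum_{i<I}\E\theta_i^2,\qquad
\Sigma_+=\sum_{i<I}\E\chi_i\theta_i^2 .
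\]
All expectations in this proof are finite, because $2^{-i}\theta_0\le\theta_i\le2^i\theta_0$ and $G_{i+1}\le G_i+\theta_i/2$.

\emph{Step 1: the scale tracks the gradient.} Let $U_i=G_i^4/\theta_i^2$. Suppose that $G_i\ge2\theta_i$. Then $\|u\|\ge2\theta_i$, so an accurate frame moves. A move gives $U_{i+1}\le\frac14(\frac54)^4U_i$, and no move gives $U_{i+1}\le4U_i$. The conditional mean of $U_{i+1}$ is thus at most $(\frac{625}{1024}+4q)U_i\le\frac34U_i$. If $G_i<2\theta_i$, then $U_{i+1}\le64\theta_i^2$ whether or not the frame moves. Also $U_0\le\theta_0^2$, because $G_0^2\le2L\Delta$. Summing gives $\sum_{i<I}\E U_i\le4U_0+256\Sigma_\theta\le260\Sigma_\theta$. Since $G_i^2=\theta_i\sqrt{U_i}$, the Cauchy--Schwarz inequality yields $\Sigma_g\le17\Sigma_\theta$.

\emph{Step 2: moves decrease $f$.} Consider an accurate frame that moves, and let $e=\|\hat G-u\|$. Then $e\le\frac14(\|\hat G\|+e)$, so $e\le\|\hat G\|/3$ and $\langle u,\hat G/\|\hat G\|\rangle\ge2\theta_i/3$. The gradient is a multiple of $u$ by a factor at least $1$. By smoothness,
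\[
L\big(f(w_{i+1})-f(w_i)\big)\le-\theta_i^2/3+\theta_i^2/8\le-\theta_i^2/5 .
\]
In any frame the left side is at most $G_i\theta_i/2+\theta_i^2/8$. Hence
\[
L\big(f(w_{i+1})-f(w_i)\big)\le-\tfrac15\chi_i\theta_i^2+(G_i^2+\theta_i^2)\,\mathbf 1\{\text{frame $i$ is not accurate}\}.
\]
Summing and using Step 1 gives $\Sigma_+\le5L\Delta+5q(\Sigma_g+\Sigma_\theta)\le5L\Delta+\Sigma_\theta/16$.

\emph{Step 3: the scale grows only at moves.} We have $\theta_{i+1}^2\le\theta_i^2/4+\theta_{\min}^2+4\chi_i\theta_i^2$. Therefore $\frac34\Sigma_\theta\le\theta_0^2+I\theta_{\min}^2+4\Sigma_+$. With Step 2 this gives $\Sigma_\theta\le44L\Delta+4I\theta_{\min}^2$, and Step 1 completes the proof.
\end{proof}

If $T\ge2b$, the first $T$ rounds meet $I=\lceil T/(2b)\rceil\le T/b$ frames. By the two lemmas,
\begin{equation}\label{eq:frames}
\frac1T\sum_{t=1}^T\E\|\nabla f(w(t))\|^2\le\frac{1496\,bL\Delta}T+\frac{136\,V}{\eta nb}.
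\end{equation}
If $T<2b$, the left side is $G_0^2\le2L\Delta$, so \eqref{eq:frames} still holds. Finally, $P\le3/\delta$ gives
\[
\sqrt{\frac{VT}{nL\Delta}}\le b\le\sqrt{\frac{VT}{nL\Delta}}+\frac C\delta\Big(\kappa+\frac1{\Gamma_n}\Big).
\]
Substituting in \eqref{eq:frames} proves \eqref{eq:up}. \hfill$\square$

\subsection{The Hard Objective}
Let $1\le Q\le d/2$ be an integer and let $k_0=\lfloor d/(2Q)\rfloor$. Split $w=(z_0,z_1,\dots,z_Q)$, where $z_1,\dots,z_Q\in\R^{k_0}$ and $z_0$ holds the remaining coordinates, of which there are at least $d/2$. Put $\rho(z)=\sqrt{1+\|z\|^2}$ and $\pi(z)=\nabla\rho(z)=z/\rho(z)$. For unit vectors $v_1,\dots,v_Q$ and $e_1,\dots,e_Q$ of the appropriate dimensions, define
\[
r_j=\langle v_j,\pi(z_0)\rangle,\qquad s_j=\langle e_j,\pi(z_j)\rangle .
\]
These numbers lie in $(-1,1)$. The large block $z_0$ is reused at every stage, and the small block $z_j$ records that stage $j$ has been passed.

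Fix a nondecreasing $C^\infty$ function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\phi_i(s)=\phi(8s-i)$, which rises from $0$ to $1$ on $[i/8,(i+1)/8]$. Let $\Psi(s)=\int_0^s\phi_1$. Define
\begin{gather*}
\Pi_j=\prod_{i<j}\phi_3(s_i),\qquad
H_j=4\Pi_j\,\big(1-\phi_2(s_j)\big)\big[r_j+\phi_3(r_j)(1+s_j)\big],\qquad H=\sum_{j=1}^QH_j,\\
\Phi=\sum_{j=0}^Q\rho(z_j)-\Lambda\sum_{j=1}^Q\Psi(s_j),\qquad F=\Phi-H .
\end{gather*}

\begin{lemma}\label{lem:F}
There are absolute constants $C_1,L_0\ge1$ such that, with $\Lambda=C_1+4$, the following hold for all choices of the unit vectors.
\begin{enumerate}
\item[(i)] $\|\nabla H\|\le C_1$, and $\|\nabla(4\Pi_jr_j)\|\le C_1$ for each $j$.
\item[(ii)] $\nabla F$ is $L_0$-Lipschitz, $F(0)-\inf F\le L_0Q$, and $\|\nabla F\|^2\le L_0Q$.
\item[(iii)] If $s_Q\le1/2$, then $\|\nabla F\|\ge1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
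Let $B_0=\sup|\phi_3''|$. Since $1-\phi_3\ge0$, we have $(\phi_3')^2\le2B_0(1-\phi_3)$. With indices running below $j$,
\[
\|\nabla_s\Pi_j\|^2\le2B_0\sum_i\big(1-\phi_3(s_i)\big)\prod_{l\ne i}\phi_3(s_l)\le2B_0,
\]
because the sum is the probability of exactly one failure in independent trials. Counting exactly two failures bounds the squared Frobenius norm of the off-diagonal part of $\nabla_s^2\Pi_j$ by $8B_0^2$. The diagonal entries are at most $B_0$ in absolute value. So $H_j$ and $4\Pi_jr_j$, as functions of $(r_j,s_1,\dots,s_Q)$, have gradient norms and Hessian operator norms bounded by an absolute constant.

These arguments depend on disjoint blocks of $w$. Each has the form $s=\langle e,\pi(z)\rangle$, with
\[
\nabla s=\frac{e-s\pi}\rho,\qquad
\nabla^2s=-\frac{e\pi^\top+\pi e^\top+sI-3s\pi\pi^\top}{\rho^2},
\]
of norms at most $1$ and $6$. By the chain rule, absolute bounds also hold for the derivatives in $w$. Let $C_1\ge1$ dominate all these bounds. At any point, $H_j$ vanishes together with its derivatives unless $j$ is the first index with $s_j\le3/8$. The same bounds therefore hold for $H$. This proves (i), and it also gives $|\partial H/\partial s_i|\le C_1$ and $|H|\le12$.

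The function $\Phi$ is a sum of $Q+1$ functions of disjoint blocks, each with bounded gradient and Hessian. Moreover $F(0)=Q+1$ and $F\ge Q+1-\Lambda Q-12$. This proves (ii).

For (iii), we claim that for $s=\langle e,\pi(z)\rangle$,
\begin{equation}\label{eq:pull}
s\le1/2\ \text{ and }\ \chi\ge4\quad\Longrightarrow\quad\|\pi(z)-\chi\nabla s\|\ge1/4 .
\end{equation}
Write $\pi=se+\pi^\perp$ and $\beta=\chi/\rho$. The vector in \eqref{eq:pull} equals $(s-\beta(1-s^2))e+(1+\beta s)\pi^\perp$. If $s\le-1/4$, the coefficient of $e$ is at most $-1/4$. If $s>-1/4$ and $\beta\ge2$, it is at most $-1$. In the remaining case $\rho>2$, so $\|\pi^\perp\|^2>3/4-1/4$, while $1+\beta s\ge1/2$. The claim follows.

Suppose that some $s_i$ lies in $[1/4,1/2]$. Then $\nabla_{z_i}F=\pi(z_i)-(\Lambda+\partial H/\partial s_i)\nabla s_i$, and \eqref{eq:pull} applies. Otherwise let $j$ be the first index with $s_j<1/4$, which exists because $s_Q\le1/2$. All earlier $s_i$ exceed $1/2$, so $H=4[r_j+\phi_3(r_j)(1+s_j)]$ near the point. If $r_j\le1/2$, apply \eqref{eq:pull} to the block $z_0$ with $\chi=4[1+\phi_3'(r_j)(1+s_j)]$. If $r_j>1/2$, apply it to the block $z_j$ with $\chi=4+\Lambda\Psi'(s_j)$.
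\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
We use two standard facts. First, if $v$ is uniform on the unit sphere of $\R^k$, $\|x\|\le1$ and $0<s<1$, then \cite[Lemma~2.2]{Ball}
\begin{equation}\label{eq:cap}
\PP(\langle v,x\rangle\ge s)\le e^{-ks^2/2}.
\end{equation}
Second, let $\PP=\mathcal N(x,s^2I_k)$ and $\PP^0=\mathcal N(0,\tau s^2I_k)$ with $\tau\ge1$. Direct integration gives
\begin{equation}\label{eq:chi}
\int\Big(\frac{d\PP}{d\PP^0}\Big)^2d\PP^0
=\Big(\frac\tau{\sqrt{2\tau-1}}\Big)^k\exp\frac{\|x\|^2}{(2\tau-1)s^2}
\le\tau^{k/2}\exp\frac{\|x\|^2}{\tau s^2}.
\end{equation}

\emph{The learning problem.} Fix $n$ and write $\lambda=\lambda_n$. Let $\Gamma=\bar\kappa\lambda^2\Gamma_n$ if $n<M$, and let $\Gamma=0$ if $n=M$. With the convention $1/0=\infty$, set
\[
C_2=128\cdot240\,C_1^2,\qquad p=\min\Big\{1,\frac{C_2\lambda}S\Big\},\qquad
b^*=\frac1{100C_2}\min\Big\{\frac Sn,\frac d{K\log(1+\Gamma)}\Big\},\qquad b=\lfloor b^*\rfloor .
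\]
A sample is a pair $\xi=(B,\zeta)$ of independent variables, with $B\sim\mathrm{Bernoulli}(p)$ and $\zeta\sim\mathcal N(0,\frac{pS}{128d}I_d)$. The loss is $\Phi(w)-\frac Bp(H(w)+\langle\zeta,w\rangle)$. Its mean is $F$, and a query at $w$ is answered by
\begin{equation}\label{eq:orc}
\nabla\Phi(w)-\frac Bp\big(\nabla H(w)+\zeta\big).
\end{equation}
The variance of this answer is $\frac{1-p}p\|\nabla H\|^2+S/128\le S/64$. We call a sample \emph{informative} if $B=1$.

Take $Q=\lfloor N/(64L_0^2)\rfloor$, which is at least $cN$ by \eqref{eq:dim}. Let
\[
f(w)=\frac{64L_0\epsilon^2}L\,F\Big(\frac{Lw}{8L_0\epsilon}\Big),
\]
and rescale the loss in the same way. This multiplies gradients by $8\epsilon$. By Lemma~\ref{lem:F}, Assumptions~\ref{as:f} and~\ref{as:g} hold, $\|\nabla f\|^2\le L\Delta$ everywhere, and $\|\nabla f\|\ge2\epsilon$ wherever $s_Q\le1/2$. From now on we work in the coordinates of $F$.

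Draw all the $v_j$ and $e_j$ independently and uniformly from their spheres. We will prove that every protocol with $T$ rounds satisfies
\begin{equation}\label{eq:goal}
T<Q\ \text{ or }\ T\le Qb/2\quad\Longrightarrow\quad\PP\big(s_Q(\hat w)<1/8\big)\ge3/8 .
\end{equation}
For such $T$, some fixed choice of the vectors then has $\E\|\nabla f(\hat w)\|^2\ge\frac32\epsilon^2$. Hence $T^*(\epsilon)\ge\max\{Q,Qb/2\}\ge Q(1+b^*)/8$. Applying this to the given $n$ and to $n=M$ proves the theorem.

\emph{A staged run.} Extend the protocol beyond round $T$ by letting every device query the origin and send zero. Define
\[
\Phi^{[j]}=\sum_{i=0}^Q\rho(z_i)-\Lambda\sum_{i<j}\Psi(s_i),\qquad
H^{[j]}=\sum_{i<j}H_i+4\Pi_j\big[r_j+\phi_3(r_j)(1+s_j)\big].
\]
These agree with $\Phi$ and $H$ on the open set $O_j=\{w: s_i<1/8\text{ for all }i\ge j\}$. The \emph{staged run} starts in stage $1$. During stage $j$, queries are answered by \eqref{eq:orc} with $(\Phi^{[j]},H^{[j]})$ in place of $(\Phi,H)$. Stage $j$ ends with the first of its rounds in which some device queries a point with $r_j>3/8$. The next round begins stage $j+1$, and the run stops after stage $Q$. Call a stage \emph{short} if it begins and then ends within $b$ rounds.

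\begin{lemma}\label{lem:short}
If $b\ge1$, each stage is short with probability at most $1/4$.
\end{lemma}
\begin{proof}
Suppose that stage $j$ begins. Condition on the seed, on all the $e_i$, on $v_1,\dots,v_{j-1}$, and on all earlier rounds. Earlier stages do not involve $v_j$, so it is still uniform. The samples, gains and noise of the next $b$ rounds are fresh. We call these rounds the window.

Consider the experiment that uses the answers of stage $j$ throughout the window, but omits the term $\phi_3(r_j)(1+s_j)$. It agrees with the staged run until a query has $r_j>3/8$, so it suffices to bound the probability of such a query in this experiment. Here $v_j$ enters only through the term $-p^{-1}\nabla(4\Pi_jr_j)$ in the answers to informative samples.

\emph{Step 1: few samples are informative.} Note that $pb\le\lambda/(100n)$. Let $\iota_m$ indicate that device $m$ has an informative sample in the window. Consider the following events, which depend only on the variables $B$ and the gains in the window.
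\begin{enumerate}
\item[(a)] Devices $1,\dots,n$ have at most $16npb$ informative samples in total.
\item[(b)] Every device has at most $pS/C_2$ informative samples.
\item[(c)] $\sum_tY_t^2\le32bK\sigma^2\Gamma$, where $Y_t=\sum_{m>n}\iota_m\sqrt{E_m}\max_kh_{km}(t)$.
\end{enumerate}
Event (a) fails with probability at most $1/16$, by Markov's inequality. If $p=1$, then (b) is certain, because $b\le S/C_2$. If $p<1$, then $pS/C_2=\lambda$, and (b) fails with probability at most
\[
M(epb/\lambda)^\lambda\le M(32n)^{-\lambda}\le\tfrac1{16}M(2n)^{-\lambda}\le\tfrac1{32}.
\]
Event (c) is certain if $n=M$. Otherwise, use $\PP(\iota_m=1)\le\lambda/n$, independence across devices, $\sum_{m>n}a_m\le A_n$ and $a_n\le A_n/n$ to get
\[
\E Y_t^2\le\bar\kappa\Big[\frac{\lambda^2}{n^2}\Big(\sum_{m>n}a_m\Big)^2+\frac\lambda n\sum_{m>n}a_m^2\Big]
\le\frac{2\bar\kappa\lambda^2A_n^2}{n^2}=2K\sigma^2\Gamma .
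\]
So (c) fails with probability at most $1/16$. Condition further on values of the variables $B$ and the gains for which (a)--(c) hold. Let $\PP'$ be the resulting joint law of $v_j$, the answers and the channel outputs.

\emph{Step 2: a reference law.} Fix a device $m$, and let $\mathcal H_m$ be the event that one of its queries in the window has $r_j>3/8$. Let $\mathcal S=\{1,\dots,n\}\cup\{m\}$ and $\mathcal I=\{l\notin\mathcal S:\iota_l=1\}$. Define a law $\PP^0$ by running the same protocol with three changes:
\begin{itemize}
\item the term $-p^{-1}\nabla(4\Pi_jr_j)$ is deleted from the answers to devices in $\mathcal S$;
\item the signals of devices in $\mathcal I$ are deleted from \eqref{eq:ch};
\item the variance of the channel noise is multiplied by $1+\Gamma$.
\end{itemize}
Under $\PP^0$, only the answers to devices in $\mathcal I$ involve $v_j$, and nobody hears these devices. The queries of device $m$ are therefore independent of $v_j$. By \eqref{eq:cap},
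\[
\PP^0(\mathcal H_m)\le b\,e^{-9d/256}\le b\,e^{-d/30}.
\]

\emph{Step 3: change of measure.} The density $d\PP'/d\PP^0$ is a product of conditional Gaussian likelihood ratios. There is one factor for each informative sample of a device in $\mathcal S$, and one for each channel output. By \eqref{eq:chi} and Lemma~\ref{lem:F}(i), a factor of the first kind has conditional second moment under $\PP^0$ at most $\exp(128C_1^2d/(pS))$. By (a) and (b), there are at most $2pS/C_2$ such factors. The product of their bounds is at most $e^{d/120}$.

By the power constraint \eqref{eq:pow}, the signal deleted in round $t$ has norm at most $Y_t$. The factor for this round thus has conditional second moment at most $(1+\Gamma)^{K/2}\exp\big(Y_t^2/(\sigma^2(1+\Gamma))\big)$. By (c) and the inequality $\Gamma/(1+\Gamma)\le\log(1+\Gamma)$, the product of these bounds is at most
\[
\exp\big(33bK\log(1+\Gamma)\big)\le e^{d/120}.
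\]
All the bounds are nonrandom under our conditioning. Integrating out the factors in reverse order gives $\int(d\PP'/d\PP^0)^2d\PP^0\le e^{d/60}$. By the Cauchy--Schwarz inequality, $\PP'(\mathcal H_m)\le\sqrt b\,e^{-d/120}$.

Since $b\le S$, condition \eqref{eq:dim} gives $M\sqrt b\,e^{-d/120}\le1/16$. The stage is therefore short with probability at most $\frac1{16}+\frac1{32}+\frac1{16}+\frac1{16}<\frac14$.
\end{proof}

\emph{Proof of \eqref{eq:goal}.} If $T<Q$, stage $Q$ cannot end by round $T$. Now let $b\ge1$ and $T\le Qb/2$. Stage $Q$ can end by round $T$ only if at least $Q/2$ stages are short. By Lemma~\ref{lem:short} and Markov's inequality, this has probability at most $1/2$. In both cases, the staged run is unfinished after round $T$ with probability at least $1/2$.

It remains to compare the staged run with the true one. No answer in the staged run involves $e_i$ before the last round of stage $i$. Indeed, earlier stages do not use $e_i$, and $\phi_3(r_i)=\phi_3'(r_i)=0$ when $r_i\le3/8$. Fix all randomness other than $e_i$. This determines every query made in stages $1,\dots,i$. It also determines the output $\hat w$, if stage $i$ has not ended by round $T$. Apply \eqref{eq:cap} to these points, of which at most $MT+1$ arise in the first $T$ rounds and the output, and sum over $i$. The probability that one of them has $s_i\ge1/8$ is at most
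\[
Q(MT+1)e^{-k_0/128}\le1/8,
\]
where we used $Q\le N$, $T\le N(1+S)$ and \eqref{eq:dim}.

So, with probability at least $3/8$, three things hold: the staged run is unfinished after round $T$, every query made up to then in a stage $j$ lies in $O_j$, and $s_Q(\hat w)<1/8$. On this event, induction over the rounds shows that the true run with the same randomness coincides with the staged run. This proves \eqref{eq:goal}. The argument allows $\hat w$ to depend on the observations of all devices. \hfill$\square$

\subsection{Proofs of the Corollaries}
\emph{Corollary~\ref{cor:rate}.} Here $\Gamma_n=M^2\snr/n^2$. Put $x=\sqrt{L\Delta V/T}$ and $y=L\Delta/(\delta TM^2\snr)$. The terms of \eqref{eq:up} that depend on $n$ are $x/\sqrt n+yn^2$. For $n=\min\{M,\lceil(x/y)^{2/5}\rceil\}$, their sum is at most $x/\sqrt M+3x^{4/5}y^{1/5}+2y$. \hfill$\square$

\emph{Corollary~\ref{cor:mm}.} Suppose that $n^\star D_{n^\star}\le S$. Run CBD with $n=n^\star$ and output $w(t)$ for a uniformly random $t$. By Theorem~\ref{thm:up}, $CN(S/n^\star+\kappa D_{n^\star})$ rounds suffice. If no $n$ satisfies $nD_n\le S$, each device runs SGD alone for $CN(1+S)$ rounds \cite{GL}. This proves the upper bound.

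If $n^\star=M$, the lower bound is immediate from Theorem~\ref{thm:low}. Otherwise let $n=n^\star+1\le2n^\star$, so that $D_n>S/n$. Let $j=\lceil(\bar\kappa\lambda_{n^\star}^2)^{1/3}\rceil$. If $jn>M$, the term $S/M\ge S/(jn)$ suffices. If $jn\le M$, we apply Theorem~\ref{thm:low} at the index $jn$. Since $\Gamma_{jn}\le\Gamma_n/j^2$ and $\lambda_{jn}\le\lambda_{n^\star}$, we have $\bar\kappa\lambda_{jn}^2\Gamma_{jn}\le j\Gamma_n$. For any $\psi\in(0,1]$,
\begin{equation}\label{eq:gap}
\Big(\psi+\frac1{\Gamma_n}\Big)\log(1+j\Gamma_n)\le2j+\psi\log(1+\Gamma_n).
\end{equation}
With $\psi=1$, this gives $1/(\delta\log(1+j\Gamma_n))\ge cD_n/\ell\ge cS/(\ell n)$. The other entry of the minimum, $S/(jn)$, is also at least $cS/(\ell n)$. \hfill$\square$

\emph{Corollary~\ref{cor:sym}.} The condition $nD_n\le S$ reads $n/(\delta S)+(n/n_0)^3\le1$. It holds for $n\le\frac12\min\{n_0,\delta S\}$ and fails for $n>\min\{n_0,\delta S\}$. This gives the formula for $n^\star$. In the stated range, $n^\star=\Theta(n_0)$, so $\lambda_{n^\star}=O(1/\tau)$ and $\Gamma_{n^\star}=O(M^2\snr/n_0^2)=O(n_0/(\delta S))=O(1)$. Also $S/n_0\ge1$. Corollary~\ref{cor:mm} gives $T^*(\epsilon)=\Theta(NS/n_0)$, which is the stated expression. \hfill$\square$

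\subsection{Proof of Theorem~\ref{thm:dig}}
Let $\gamma=a_n^2/(K\sigma^2)$, so that $\Gamma_n\le M^2\gamma$. Let $Z=\lceil2C_0n/\sqrt\eta\rceil$ and $\beta=2nZ+1$, so that $\log\beta\le C\log2M$. If $\gamma<\beta^8$, then $\psi_n\ge c$, and Theorem~\ref{thm:up} already gives the claimed upper bound.

Suppose that $\gamma\ge\beta^8$, and let $r=\lfloor\log\gamma/(4\log\beta)\rfloor\ge2$. Only devices $1,\dots,n$ transmit. They have weights $\omega_m=1/n$, for which \eqref{eq:clip} remains valid. Let $\varrho=C_0R/\sqrt{2d}$. Device $m$ rounds each number $Zx_{m,l}/\varrho$, independently and without bias, to an adjacent integer in $[-Z,Z]$. It packs $r$ of these integers $z_{m,0},\dots,z_{m,r-1}$ into $I_m=\sum_i\beta^iz_{m,i}$, and sends $a_nI_m/(\mu_m\sqrt K\beta^r)$ on one subcarrier. Since $|I_m|\le\beta^r$ and $a_n\le a_m$, constraint \eqref{eq:pow} holds.

After rescaling, the server sees $\sum_mI_m$ plus noise of variance $\beta^{2r}/\gamma\le\gamma^{-1/2}\le\beta^{-4}$. It rounds to the nearest integer of absolute value at most $(\beta^r-1)/2$. It then expands the result in base $\beta$ with digits in $[-nZ,nZ]$. This expansion is unique. By Chebyshev's inequality, the digits equal the sums $\sum_mz_{m,i}$ except with probability at most $4/\beta^4$. The server multiplies all digits by $\varrho/(nZ)$ and applies $W$ to obtain $\hat G$.

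The rounding at the devices contributes a mean squared error of at most $2d\varrho^2/(4nZ^2)\le\eta\theta^2/4$. A decoding error changes a coordinate by at most $2\varrho$, so decoding contributes at most $2d\cdot4\varrho^2\cdot4/\beta^4\le\eta\theta^2/4$. Hence $\E\|\hat G-\bar u\|^2\le\eta\theta^2$, which gives \eqref{eq:air} and the conclusion of Lemma~\ref{lem:acc}.

The transmission takes $P'=\lceil2/(r\delta)\rceil$ rounds. Since
\[
\log(1+\Gamma_n)\le\log(2M^2)+4(r+1)\log\beta\le Cr\log2M,
\]
we have $P'\le1+C\psi_n/\delta$. Take $b=\lceil\max\{P',\sqrt{VT/(nL\Delta)}\}\rceil$, and define $\theta_{\min}$ and $\theta_0$ from $b$ as before. Then \eqref{eq:frames} gives the first assertion.

For the second assertion, repeat the proof of Corollary~\ref{cor:mm} with $D_n'$ in place of $D_n$, and take $\psi=\psi_n$ in \eqref{eq:gap}. Since $\bar\kappa=1$, the right side of \eqref{eq:gap} is at most $C\log2M$. \hfill$\square$

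\end{document}
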